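# SLDP versus LDP: A Near-Quadratic Limit on Sample Savings for I.I.D. Data and Small δ

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-Local Differential Privacy (SLDP), introduced by Kroshnin and Suvorikova, hides a record only within a data-dependent region of at least $k$ users. We study how many users this can save over Local Differential Privacy (LDP) on any task. Suppose that the data are i.i.d., $\varepsilon\le1$ and $\log(N/\beta)\le k\le N$. We show that every public-channel $(\varepsilon,\delta)$-SLDP protocol with $N$ users, each speaking at most $r$ times, can be simulated to total variation $\beta+O(N\delta)$ by a fully interactive pure $\varepsilon$-LDP protocol. The simulation needs $\tilde O(N^2/(k\varepsilon^2))$ users and $\tilde O(rN^3/(k^2\varepsilon^2))$ messages, where $\tilde O$ hides powers of $\log(Nr/(\beta\varepsilon))$. Neither bound depends on the domain or the partitioning scheme. For $\delta\le1/N$ and $\varepsilon^{-2}\log(1/\delta)\le k\le cN$, two quadtree examples show that, up to logarithms, the number of users is optimal, and so is the number of messages for constant $\varepsilon$ and logarithmic $r$.

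## 1 Introduction

LDP dispenses with a trusted curator, but on some tasks it needs exponentially more users than central privacy [2]. Kroshnin and Suvorikova [1] proposed SLDP to narrow this gap. It protects a record only against moves inside its cell of a $k$-anonymous partition built from the data. Their protocol discovers cells at a privacy cost independent of depth, and their experiments show gains over LDP on several tasks.

Their analysis sets no limit on these gains. The partition may have depth of order $N/k$, its cells may come from an infinite family, and a general SLDP protocol need never announce a partition. We therefore ask: *over all tasks, partitioning schemes and protocols, how many LDP users can $N$ SLDP users be worth?*

We work with i.i.d. data, a public channel and $\varepsilon\le1$. Below, $r$ bounds the number of messages per SLDP user, and $\tilde O,\tilde\Omega$ hide powers of $\log(Nr/(\beta\varepsilon))$. We prove the following.

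- **A simulation of every SLDP protocol.** For $k\ge\log(N/\beta)$, a pure LDP protocol with $\tilde O(N^2/(k\varepsilon^2))$ users and $\tilde O(rN^3/(k^2\varepsilon^2))$ one-bit messages reproduces the whole transcript with error $\beta+O(N\delta)$ (Theorem 4.1). A version for every $k\ge3$ needs a polynomially smaller $\delta$ (Remark 4.2).

- **A lower bound for every task.** If a task needs $n$ users under LDP, it needs $\tilde\Omega(\varepsilon\sqrt{kn})$ users under SLDP, provided $\delta\le c/N$ and $k\ge\log(24N)$ (Corollary 4.1).

- **Matching examples.** Let $\delta\le1/N$ and $\varepsilon^{-2}\log(1/\delta)\le k\le cN$. A variant of the protocol of [1], with $r=O(\log N)$, solves one task for which LDP needs $\Omega(N^2/(k\varepsilon^2))$ users and another for which it needs $\Omega(N^3/(k^2\log N))$ messages (Theorems 5.1 and 5.2).

The simulation is information-theoretic, and we make no claim about its running time.

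**Organization of the paper.** Section 2 fixes the model and discusses earlier work. Section 3 constructs the simulator, Section 4 analyzes it, and Section 5 contains the examples.

## 2 Background

User $i\in[N]$ holds a record $X_i$ in a standard Borel space $\mathcal X$, and $\mathbf X=(X_1,\dots,X_N)$. A protocol runs for finitely many steps on a public channel. The current transcript $o$, which includes the server's broadcasts, determines the next speaker. The server draws its messages using only $o$, and user $i$ draws hers from a kernel $q_i(\cdot\mid X_i,o)$. Private memory adds no power, since a party can resample its past coins given its input and $o$. The probability of a transcript prefix therefore factors as

$$p_0(o)\prod_{i=1}^Np_i(X_i,o),\tag{1}$$

where $p_i$ is the product of the probabilities of the messages of user $i$. We use notation for discrete messages. In general, probabilities should be read as densities.

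A protocol is *$\varepsilon$-LDP* if $p_i(x,o)\le e^\varepsilon p_i(x',o)$ for all $i,x,x'$ and all attainable $o$. It is *sequential* if each user speaks at most once. Message counts refer to users' messages.

A *partitioning scheme* is a tree of nonempty measurable cells with root $\mathcal X$. Each cell is either terminal or a disjoint union of finitely many, and at least two, children. The canonical partition of $\mathbf X$ is formed from the root by splitting a nonterminal cell whenever all its children contain at least $k$ records. Let $U_i^*(\mathbf X)$ be the resulting cell of user $i$.

**Definition 2.1 (SLDP [1]).** A protocol with transcript $O$ is $(\varepsilon,\delta)$-SLDP if

$$\mathbb P\{O(\mathbf X)\in S\}\le e^\varepsilon\,\mathbb P\{O(\mathbf X')\in S\}+\delta$$

for every event $S$, whenever $\mathbf X'$ is obtained from $\mathbf X$ by moving one record $X_i$ within $U_i^*(\mathbf X)$.

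**Example 2.1 (A direct simulation).** Under LDP, measuring a region of mass $k/N$ to constant relative accuracy takes about $N^2/(k\varepsilon)^2$ users. Doing so with fresh users for each of $Nr$ messages would cost $rN^3/(k\varepsilon)^2$ users, even with the partition known. To do better, we must reuse users across regions and across rounds.

The closest comparison with LDP concerns a *fixed, public* partition. Acharya et al. [5] show that hiding records only within equal blocks reduces the sample complexity of distribution estimation by the number of blocks. Ma, Jia and Yang [6] study estimation with public features. Our bound says that a factor of this size, here $N/k$, is essentially the largest possible for any task at constant $\varepsilon$, even when the partition depends on the data.

General simulations between local models go back to the rejection sampling of Kasiviswanathan et al. [2]. Joseph et al. [3] make a protocol sequential at a cost proportional to the sum of its per-message privacy parameters, and the cost can be exponential [4]. These reductions start from an LDP protocol and may lose a factor $r$. Our user count depends on $r$ only through $\log r$.

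We borrow several ideas. Queries with disjoint supports can share a privacy budget [3]. Approximate local randomizers can be made pure [7]. Accepting in proportion to an unbiased estimate, and keeping that estimate, underlies pseudo-marginal sampling [8]. We also use the dyadic intervals of continual counting [9, 10] and an individual privacy filter in the spirit of [11].

## 3 Methodology

Fix an $(\varepsilon,\delta)$-SLDP protocol $\mathscr M$, where $0<\varepsilon\le1$, $0<\beta\le1/4$ and $\log(N/\beta)\le k\le N$. These conditions imply $k\ge3$. After adding dummy messages and at most doubling $r$, every user speaks exactly $r=2^D$ times. All records are drawn independently from an unknown law $P$.

We call the users of $\mathscr M$ *virtual* and those of the simulator *real*. Set

$$\ell=C_0\log\frac{Nr}{\beta\varepsilon},\quad \alpha=\frac{ck}N,\quad \gamma=\frac1{96(D+2)},\quad \lambda=\frac{c\varepsilon}{\ell^2},\quad \Lambda=\frac{4\ell}{(\lambda\gamma)^2},\quad M=\frac{CN\ell\Lambda}{\alpha}.$$

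Here $c$ and $C$ denote small and large absolute constants that may vary between occurrences. They do not depend on $C_0$, which is chosen last. A *sign* is a $\{-1,1\}$-valued random variable.

### 3.1 Discovery of a population partition

To *test* a cell $F$, the server goes through the scales $w=1,\frac12,\frac14,\dots$ with $w\ge\alpha$. At scale $w$, a new batch of $\lceil C\ell/(\varepsilon w)^2\rceil$ real users send signs with mean $\frac\varepsilon4\mathbf 1_F(Y)$, where $Y$ is the sender's record. Their average times $4/\varepsilon$ estimates $P(F)$. The test stops at the first scale where the estimate is at least $3w/4$, and sets $w_F=w$. If there is no such scale, $F$ is *light*.

The server starts at the root, with $w_{\mathcal X}=1$. At a nonterminal cell it tests the children in a fixed order until one is light. If none is light, it splits the cell and recurses. Let $\mathcal R$ be the final partition.

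The users of this phase form a list. The test of $F$ uses those immediately following the users who tested its parent, and the root uses none. In particular, siblings share users.

### 3.2 Regularizing the likelihood ratios

Choose a reference point $x_R$ in each $R\in\mathcal R$. Fix a virtual user $i$ and $x\in R$. Let $L_t=p_i(x,o)/p_i(x_R,o)\in[0,\infty]$ be her likelihood ratio after her $t$-th message. Let $\tau$ be the first $t$ with $L_t\notin[\frac16,6]$, and let $\bar L_t$ be $L_{t\wedge\tau}$ clipped to this interval.

Let $o$ be the transcript just before her $t$-th message. A superscript $z$ denotes the value of a quantity if that message is $z$. Define

$$d_t=\bar L_{t-1}-\sum_zq_i(z\mid x_R,o)\,\bar L_t^z .$$

Put $K_t(x)=\bar L_t+\sum_{s\le t}d_s$ as long as $\sum_{s\le t}|d_s|\le\frac1{12}$, and $K_t(x)=K_{t-1}(x)$ afterwards. Since $d_t$ is determined before the message is sent,

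$$K_0(x)=1,\qquad \tfrac1{12}\le K_t(x)\le7,\qquad \sum_zq_i(z\mid x_R,o)\,K_t^z(x)=K_{t-1}(x).\tag{2}$$

Extend $K_t$ by zero outside $R$. In the *regularized protocol* $\tilde{\mathscr M}$, a user holding $x\in R$ sends $z$ with probability $q_i(z\mid x_R,o)K_t^z(x)/K_{t-1}(x)$. Her factor in (1) for a complete transcript becomes $p_i(x_R,o)K_r(x)$.

### 3.3 Virtual users

The server takes a $\mathrm{Poisson}(M)$ number of new real users and gives each a public uniform mark in $[0,M]$. For each $R$, it cuts $[0,M]$ into intervals of length $B_R=\Lambda/w_R^2$, discarding any remainder. The users with marks in one interval form a *group of $R$*. Groups of different regions overlap.

For a group $G$ of $R$, define the unobserved measure

$$\nu=\frac1{B_R}\sum_{j\in G:\ Y_j\in R}\delta_{Y_j}.$$

A *query* is a function $h$ supported on $R$ with $|h|\le7$. The operation $\mathrm{Ask}(G,h)$ collects replies $Z_j$ from Algorithm 1 and returns $\sum_{j\in G}Z_j/(\lambda B_R)$, an estimate of $\nu(h)=\int h\,d\nu$. The operation $\mathrm{Accept}(u)$ succeeds with probability $u/(29w_R)$. We write $t^-$ for the integer $t$ with its lowest binary one cleared.

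> **Algorithm 1: Client-Side Protocol**
>
> Hold the record $Y$ and set $\Gamma\gets1$. On each query $h$:
> 1. (Filter) If $|\log\Gamma|>\varepsilon/4$, replace $h$ by $0$.
> 2. Send a sign $Z$ with mean $\lambda h(Y)$.
> 3. Set $\Gamma\gets\Gamma\cdot(1+\lambda h(Y)Z)$.

> **Algorithm 2: Server-Side Protocol**
>
> 1. Find $\mathcal R$ and form the groups.
> 2. For each virtual user, repeat until $\mathrm{Accept}(u)$ succeeds: draw $R$ with probability proportional to $w_R$, take its next unused group $G$, and set $u\gets\mathrm{Ask}(G,\mathbf 1_R)$. Give this user $R$, $G$ and $s_0\gets u$.
> 3. Run the server of $\mathscr M$. When virtual user $i$ is to send her $t$-th message, use her own $R,G,K,s$ as follows.
>    - (a) Repeat until $\mathrm{Accept}(u)$ succeeds: draw $z\sim q_i(\cdot\mid x_R,o)$ and set $u\gets s_{t-1}+\mathrm{Ask}(G,K_t^z-K_{t-1})$. Append the accepted $z$ to $o$.
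>    - (b) Repeat until $\mathrm{Accept}(u)$ succeeds: set $u\gets s_{t^-}+\mathrm{Ask}(G,K_t-K_{t^-})$. Then set $s_t\gets u$.
> 4. Output the virtual transcript $o$.

The server stops with an arbitrary output if an acceptance probability leaves $[0,1]$, a region runs out of groups, or a resource bound of Theorem 4.1 would be exceeded.

## 4 Theoretical analysis

Call a probability *negligible* if it is at most $(Nr\ell/\varepsilon)^Ce^{-\ell}$. We first analyze the discovery phase.

**Lemma 4.1.** *The discovery phase is $\varepsilon$-LDP. Except with negligible probability, it uses $O(\ell/(\varepsilon\alpha)^2)$ users and $O(\ell/(\varepsilon^2\alpha^3))$ messages, and every $R\in\mathcal R$ satisfies*

$$w_R\ge\alpha,\qquad \tfrac12w_R\le P(R)\le2w_R,\qquad R\text{ is terminal or has a child of mass}<2\alpha.\tag{3}$$

*Proof.* No user tests two nested cells, so the cells she tests are disjoint. At most one of her signs is biased. Her likelihood relative to fair signs thus lies in $[1-\varepsilon/4,1+\varepsilon/4]$, which gives $\varepsilon$-LDP.

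Suppose that each estimate at scale $w$ has error at most $w/4$. Stopping at $w$ then implies $P(F)\ge w/2$, and continuing implies $P(F)<w$. This proves (3). It also shows that testing $F$ takes $O(\ell\varepsilon^{-2}\max(P(F),\alpha)^{-2})$ users.

The $j$-th ancestor of a tested cell has mass at least $j\alpha/2$, because every split has at least two children of mass at least $\alpha/2$. Since $\sum_jj^{-2}<\infty$, a list of $O(\ell/(\varepsilon\alpha)^2)$ users suffices.

Now consider the deterministic tree that splits a cell exactly when all its children have mass at least $\alpha/2$. It has at most $2/\alpha$ leaves. At each nonterminal leaf, add the children up to and including the first of mass below $\alpha/2$. The resulting family has at most $8/\alpha$ cells. While the estimates are accurate, only these cells are tested, which gives the message bound.

Finally, assign independent coins in advance to each pair of a user and a cell. The first inaccurate estimate, if any, is specified by a cell of this family, a scale and a position in the list. Hoeffding's inequality and a union bound over these choices finish the proof. ∎

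The next lemma is the only place where the SLDP assumption is used.

**Lemma 4.2.** *Fix $\mathcal R$ satisfying (3). On $\mathbf X\sim P^N$, the transcripts of $\mathscr M$ and $\tilde{\mathscr M}$ are within total variation $\beta/2+CN\delta$.*

*Proof.* Call $\mathbf X$ *typical* if every nonterminal $R\in\mathcal R$ has a child with at most $k-2$ records. Since $|\mathcal R|\le2/\alpha$, this fails with probability at most

$$\frac2\alpha\Big(\frac{2eN\alpha}{k-1}\Big)^{k-1}\le2eN(3ec)^{k/3}\le\frac\beta2,$$

for $c$ small enough, because $k\ge\log(N/\beta)$.

Fix a typical $\mathbf X$ and a user $i$ with $X_i=x\in R$. Let $\mathbb P_x$ be the transcript law of $\mathscr M$, and let $\mathbb P_0$ be the law after $x$ is replaced by $x_R$. In both datasets, canonical refinement stops at $R$ or above it. Definition 2.1 therefore applies in both directions.

For $E=\{\tau\le r,\ L_\tau>6\}$, the factorization (1) gives $\mathbb P_0(E)\le\mathbb P_x(E)/6$. Privacy gives $\mathbb P_x(E)\le e\,\mathbb P_0(E)+\delta$. Hence $\mathbb P_x(E)\le2\delta$ and $\mathbb P_0(E)\le\delta/3$. Exits below $1/6$ are symmetric, so

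$$\mathbb P_x\{\tau\le r\}\le3\delta,\qquad\mathbb P_0\{\tau\le r\}\le3\delta.\tag{4}$$

We have $d_t=0$ for $t>\tau$. For $t\le\tau$, the definition of clipping gives

$$|d_t|\le L_{t-1}\,q_i\big(\{z:L_t^z>6\}\mid x,o\big)+q_i\big(\{z:L_t^z<\tfrac16\}\mid x_R,o\big).$$

Summing and using (4), we obtain $\mathbb E_0\sum_t|d_t|\le6\delta$.

On $\{\tau>r\}$ we have $L_r-K_r(x)\le72\sum_t|d_t|$. Indeed, the left side equals $-\sum_td_t$ unless $\sum_t|d_t|>\frac1{12}$, and it never exceeds $6$. Put $a_i=K_r(x)/L_r$, with $a_i=0$ if $L_r=\infty$. Then

$$\mathbb E_x(1-a_i)_+\le3\delta+\mathbb E_0\big[(L_r-K_r(x))_+;\ \tau>r\big]\le435\,\delta .$$

By (1), the total variation distance on $\mathbf X$ equals $\mathbb E(1-\prod_ia_i)_+$, which is at most $\sum_i\mathbb E(1-a_i)_+$. ∎

We turn to the sampler. A group of $R$ is *regular* if it has at most $2B_R$ members and $w_R/4\le\nu(R)\le4w_R$. Its answers are *ideal* if $\mathrm{Ask}(G,h)=\nu(h)+\xi$, where $\xi$ is drawn afresh from a mean-zero law on $[-\gamma w_R,\gamma w_R]$ determined by $h$ and the group. The next two lemmas condition on the real records and marks, and ignore resource bounds.

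**Lemma 4.3 (Exact sampling).** *For a regular group with ideal answers, every $u$ in Algorithm 2 lies in $[w_R/96,\,29w_R]$. The group is accepted in step 2 with probability $\nu(R)/(29w_R)$. Given acceptance, its virtual user contributes the factor*

$$p_i(x_R,o)\,\frac{\nu(K_r)}{\nu(R)}$$

*to the probability of a complete transcript $o$. She thus behaves as a user of $\tilde{\mathscr M}$ whose record is drawn from $\nu/\nu(R)$.*

*Proof.* Write $w=w_R$ and $S_t=\nu(K_t)$. By (2), $S_t\in[w/48,28w]$. Each $u$ differs from the corresponding $S_t$ or $S_t^z$ by at most $D+2$ noise terms, hence by at most $w/96$. This proves the first claim. The second follows from unbiasedness.

Fix $o$, and supply its successive prefixes to the virtual user. Let $(a,b]$ be a dyadic interval, meaning that $b-a$ is a power of two dividing $a$. Her messages $a+1,\dots,b$ depend on $s_0,\dots,s_a$ only through $s_a$. Given $s_a=s$, consider the probability that these messages agree with $o$. Let $\Phi_{a,b}(s)$ be this probability divided by the product of their probabilities under $x_R$. We claim that, for every attainable $s$,

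$$\Phi_{a,b}(s)=\frac{s+S_b-S_a}{s}.\tag{5}$$

If $b=a+1$, one trial of step 3(a) proposes and accepts $z$ with probability $q_i(z\mid x_R,o)(s+S_b^z-S_a)/(29w)$. By (2), these probabilities sum to $s/(29w)$. This gives (5).

Otherwise, let $t$ be the midpoint of $(a,b]$, so that $t^-=a$. In step 3(b), $u$ has mean $v=s+S_t-S_a$. The accepted value $s_t$ has the law of $u$ reweighted by $u/v$. Therefore

$$\mathbb E[1/s_t]=1/v.$$

Given $s_a$ and the messages, $s_t$ is independent of the values stored inside $(a,t)$. By induction,

$$\Phi_{a,b}(s)=\frac vs\ \mathbb E\Big[1+\frac{S_b-S_t}{s_t}\Big]=\frac{v+S_b-S_t}s,$$

which proves (5).

Finally, given acceptance in step 2, the same reweighting gives $\mathbb E[1/s_0]=1/S_0$. Hence $\mathbb E\,\Phi_{0,r}(s_0)=S_r/S_0$. ∎

A real user may receive very many queries, but their total size at her record is small.

**Lemma 4.4.** *Suppose that all groups are regular and all answers are ideal. For each real user, the queries she receives satisfy $\sum h(Y)^2\le C\ell^3$, except with negligible probability.*

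*Proof.* Let her record be $y\in R$. Only queries to her one group of $R$ can be nonzero at $y$. Step 2 contributes at most $1$. Condition on which groups are accepted, and suppose that hers serves virtual user $i$. By Lemma 4.3, every loop in step 3 ends within $C\ell$ trials, except with negligible probability.

Let $\mathbb Q$ be the transcript law when user $i$ follows $q_i(\cdot\mid x_R,\cdot)$ and the other virtual users are unchanged. By Lemma 4.3, the actual law has density at most $7$ with respect to $\mathbb Q$. Under $\mathbb Q$, the sequence $K_t(y)$ is a martingale in $[0,7]$. Let $v_t$ be its conditional variance just before message $t$, and consider the sums

$$\sum_tv_t,\qquad \sum_j\big(K_{j2^d}(y)-K_{(j-1)2^d}(y)\big)^2\quad(0\le d\le D).$$

In each sum, every term is at most $49$. By orthogonality of martingale increments, so is the expected remainder after any stopping time. Markov's inequality, applied repeatedly, shows that the sum exceeds $147n$ with $\mathbb Q$-probability at most $2^{-n}$. All these sums are therefore $O(\ell)$ under the actual law, except with negligible probability.

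The intervals $(t^-,t]$ are dyadic and distinct. Step 3(b) thus contributes $O(\ell\cdot(D+1)\cdot\ell)=O(\ell^3)$.

Each trial of step 3(a) contributes an amount in $[0,49]$ with conditional mean $v_t$. Let $A$ be the running total of these amounts, and $V$ the running total of their conditional means. Since $e^a\le1+2a$ on $[0,1]$, the process $e^{(A-2V)/49}$ is a supermartingale. Hence $A\le2V+49\ell=O(\ell^2)$, except with negligible probability. ∎

We can now prove the main result.

**Theorem 4.1 (LDP simulates SLDP).** *Let $0<\varepsilon\le1$, $0<\beta\le1/4$ and $\log(N/\beta)\le k\le N$. For any partitioning scheme, let $\mathscr M$ be a public-channel $(\varepsilon,\delta)$-SLDP protocol with $N$ users, each speaking at most $r$ times. There is an $\varepsilon$-LDP protocol with at most*

$$C\,\frac{N^2}{k\varepsilon^2}\log^8\frac{Nr}{\beta\varepsilon}\ \text{ users}\qquad\text{and}\qquad C\,\frac{rN^3}{k^2\varepsilon^2}\log^8\frac{Nr}{\beta\varepsilon}\ \text{ one-bit messages}$$

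*with the following property. For every $P$, its output on i.i.d. records from $P$ is within total variation $\beta+CN\delta$ of the transcript of $\mathscr M$ on $P^N$. The constant $C$ is absolute.*

*Proof.* **Privacy.** Lemma 4.1 covers the users of the discovery phase. For any other user, $\Gamma$ is a function of her record and the transcript, and it equals her likelihood relative to fair signs. One reply changes $\log\Gamma$ by at most $14\lambda\le\varepsilon/4$. The filter therefore keeps $|\log\Gamma|\le\varepsilon/2$ for every record and transcript, which gives $\varepsilon$-LDP.

**Independent records.** Condition on a partition satisfying (3). The marked records form a Poisson process with intensity $\mathrm{Leb}\otimes P$. Distinct groups, even of different regions, define their measures $\nu$ from disjoint sets of the form $\text{interval}\times R$. These measures are thus independent. Since $B_RP(R)\ge\Lambda/2$, Poisson tail bounds show that all groups are regular, except with negligible probability.

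Consider an auxiliary experiment with an unlimited supply of groups. It draws groups as in step 2, accepts with probability $\min\{1,\nu(R)/(29w_R)\}$, and then draws a record from $\nu/\nu(R)$. Its trials are i.i.d. Put $W=\sum_Rw_R\in[\frac12,2]$. A trial produces a record in $dx\subset R$ with probability

$$\frac{w_R}W\ \mathbb E\min\Big\{1,\frac{\nu(R)}{29w_R}\Big\}\,P(dx\mid R)=\big(1-O(e^{-\ell})\big)\frac{P(dx)}{29W}.$$

The first $N$ records are therefore negligibly far from $P^N$.

Except with negligible probability, this takes $O(N\ell)$ trials. Each $R$ is drawn $O(Nw_R\ell)$ times, by a Chernoff bound and $Nw_R\ge c$. Its groups occupy length $O(Nw_R\ell B_R)\le M$, so the actual supply suffices.

By Lemma 4.3, the execution with ideal answers is thus negligibly far from $\tilde{\mathscr M}$ on $P^N$. Except with negligible probability, its second phase has at most $2M$ users and makes $O(Nr\ell)$ queries, each with at most $2\Lambda/\alpha^2$ replies. Since $\Lambda=O(\ell^7/\varepsilon^2)$, these counts and those of Lemma 4.1 are within the stated bounds.

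**Actual answers.** First disable the filter. For a regular group, $\xi=\mathrm{Ask}(G,h)-\nu(h)$ has mean zero, and Hoeffding's inequality gives

$$\mathbb P\{|\xi|>y\gamma w_R\}\le2e^{-y^2\ell}.$$

Replace $\xi$ by zero outside $[-\gamma w_R,\gamma w_R]$. This shifts its mean by $O(\gamma w_Re^{-\ell})$. Mixing in an endpoint with probability $O(e^{-\ell})$ restores mean zero. Each answer can thus be coupled to an ideal one with failure probability $O(e^{-\ell})$. The two executions agree except with negligible probability, so Lemma 4.4 also applies to the unfiltered one.

**The filter.** Fix a real user and write $a=\lambda h(Y)$ for each of her queries. In the unfiltered execution, $\log\Gamma$ differs from the martingale $\sum(aZ-a^2)$ by at most $2\sum a^2$. By Lemma 4.4 and the choice of $\lambda$, we have $\sum a^2\le\varepsilon^2/(128\ell)$, except with negligible probability. By the maximal Azuma–Hoeffding inequality, the probability that this holds and the martingale ever leaves $[-\varepsilon/8,\varepsilon/8]$ is at most $2e^{-\ell}$. A union bound shows that, except with negligible probability, no filter is triggered.

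For $C_0$ large enough, the negligible terms total at most $\beta/2$. Lemma 4.2 completes the proof. ∎

A *task* assigns a set of acceptable outputs to each $P$ in some family. Taking $\beta=1/24$ gives the following.

**Corollary 4.1.** *Let $\varepsilon\le1$, and suppose that solving a task with probability $2/3$ requires $n$ users under $\varepsilon$-LDP. Suppose an $(\varepsilon,\delta)$-SLDP protocol with $N$ users and at most $r$ messages per user solves it with probability $3/4$, where $\delta\le c/N$ and $\log(24N)\le k\le N$. Then*

$$N\ge\frac{c\,\varepsilon\sqrt{kn}}{\log^4(Nr/\varepsilon)}.$$

**Remark 4.1 (The term $N\delta$ is necessary).** Publishing each record with probability $\delta$ is $(0,\delta)$-SLDP. It locates an unknown point mass with probability $1-(1-\delta)^N$. On an infinite domain, no pure LDP protocol with a fixed number of users does so with a uniformly positive probability, because all its output laws are within a fixed factor of one another.

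**Remark 4.2 (Small $k$).** Suppose $3\le k<\log(N/\beta)\le N$. Theorem 4.1 still holds, with $\bar k=\lceil\log(N/\beta)\rceil$ in place of $k$ in the resource bounds and error $\beta+CN(N/\beta)^2\delta$.

To see this, run the proof with $\bar k$. Only (4) needs a new argument. Let $H$ be the users other than $i$ in the sparse child of $R$, so $|H|\le\bar k-2$. Move them all to a point $x'$ of another child. Moving user $i$ within $R$ and returning any one member of $H$ leaves at most two records in the sparse child. In those datasets, (4) holds for $L$ and for each ratio $p_j(X_j,\cdot)/p_j(x',\cdot)$.

In the original datasets, stop when the first of these $|H|+1$ ratios leaves $[\frac16,6]$. Only the speaker's ratio has left. By (1), the prefix is at most $6^{|H|}$ times as likely as when all members of $H$ other than the speaker are moved. Thus (4) holds with an extra factor $(|H|+1)6^{|H|}=O((N/\beta)^2)$.

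## 5 Examples

We now show that the bounds are nearly attained on the full quadtree of $[0,1)^2$. Throughout this section,

$$0<\varepsilon\le1,\qquad0<\delta\le1/N,\qquad\varepsilon^{-2}\log(1/\delta)\le k\le cN.\tag{6}$$

Let $m=4^T\ge4$ be the largest power of four not exceeding $N/(C_1k)$, where $C_1$ is a large constant.

Both examples use a variant of the protocol of [1], with signs in place of Laplace noise. In round $t\le T$, each user publishes her cell of depth $t-1$. For each of its children $F$, she sends a sign with mean $\frac\varepsilon4\mathbf 1_F(X_i)$. In a cell with $n$ users, the server estimates each child's count by $4/\varepsilon$ times the sum of the signs. It ends the protocol unless every estimate is at least $k+\Delta$, where $\Delta=\frac4\varepsilon\sqrt{2n\log(1/\delta)}$.

After $T$ successful rounds, users publish their cells of depth $T$. Each may then be asked for one more sign, with mean $\frac\varepsilon4f(X_i)$, where the server chooses $f$ with $|f|\le1$. Thus $r\le T+2$.

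**Lemma 5.1.** *This protocol is $(\varepsilon,\delta)$-SLDP. If every cell of depth $T$ has mass in $[\frac1{2m},\frac2m]$, then with probability at least $0.99$ all rounds succeed and each such cell has at least $N/(4m)$ users.*

*Proof.* The privacy argument is that of [1]. Let the moved user's region have depth $u$. If $u\ge T$, only her final sign is affected. If $u<T$, the first $u$ rounds are unaffected, and round $u+1$ succeeds on $\mathbf X$ with probability at most $\delta$, by Hoeffding's inequality. In either case, the first affected message has likelihood ratio at most $(1+\varepsilon/4)/(1-\varepsilon/4)\le e^\varepsilon$.

Since $N/m\ge C_1\log N$, all counts at depth $T$ lie in $[N/(4m),4N/m]$ with probability at least $0.995$. Every parent then has $n\ge C_1k$ users, and each of its children has at least $n/64\ge k+2\Delta$. Some estimate falls short with probability at most $2m\delta\le0.005$. ∎

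### 5.1 Answering one spatial query

**Theorem 5.1.** *Under (6), there are two distributions that the protocol above distinguishes with probability at least $0.9$ using $N$ users. Every $\varepsilon$-LDP protocol that distinguishes them with probability $2/3$ has $\Omega(N^2/(k\varepsilon^2))$ users.*

*Proof.* Let $\theta=10\sqrt{m/N}\le\frac12$. Let $P_\pm$ have density $1\pm\theta$ on one cell of depth $T$, density $1\mp\theta$ on another, and density $1$ elsewhere. The protocol learns the exact count of the first cell. By Chebyshev's inequality, comparing it with $N/m$ identifies the distribution.

The LDP bound is an instance of the testing bound of [3, Section 5], and we include a short proof. For a protocol with $n$ users, put $\rho_j=\int p_j(x,o)\,dP_+\big/\int p_j(x,o)\,dP_-$. Then

$$|\rho_j-1|\le b:=(e^\varepsilon-1)\,\mathrm{TV}(P_+,P_-)\le40\varepsilon/\sqrt{mN}.$$

By (1), any product of distinct $\rho_j$ is a likelihood ratio, so it has mean $1$ under $P_-$. Since $\rho_j^2\le2\rho_j-1+b^2$, we obtain $\mathbb E_-\prod_j\rho_j^2\le(1+b^2)^n$. A successful test needs $\chi^2$-divergence at least $4/9$. Hence $n=\Omega(b^{-2})=\Omega(mN/\varepsilon^2)$. ∎

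### 5.2 Following a chain of regions

The second example is a noisy, constant-arity version of the multi-party pointer jumping problem of [3], which has a nearly cubic sequential lower bound in its depth. The noise supplies the dependence on $k$.

**Theorem 5.2.** *Under (6), there is a task that the protocol above solves with probability at least $0.9$ using $N$ users. Every $\varepsilon$-LDP protocol that solves it with probability $2/3$ sends $\Omega(N^3/(k^2\log N))$ messages in the worst case, whatever their length and the number of users.*

*Proof.* **The task.** Number the cells of depth $T$ by $j\in[m]$. Represent the tables $g\colon[8]^j\to\{-1,1\}$ by distinct points of cell $j$. Put $\theta^2=C_2m\log N/(\varepsilon^2N)$, with $C_2$ large and $C_1\ge C_2$, so that $\theta\le1$.

For $a\in[8]^m$, the law $P_a$ picks a uniform cell $j$ and a table with independent entries. The entry $g(a_{\le j})$ has mean $\theta$, and all others have mean zero. The task is to recover $a$.

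**The SLDP protocol.** Having found $a_{<j}$, the server divides the users of cell $j$ into eight nearly equal batches. It queries batch $b$ with $f=g(a_{<j},b)$. The signs have mean $\varepsilon\theta/4$ if $b=a_j$, and mean zero otherwise. Each batch has at least $N/(64m)$ users. By Hoeffding's inequality and a union bound, the largest average identifies every letter with probability at least $0.99$.

**Reduction to sequential protocols.** We use the rejection sampling of [3]. To generate the next message of user $i$ in an $\varepsilon$-LDP protocol, ask a fresh user with record $x$ to send $z$ with probability

$$\frac{p_i(x,o)\,q_i(z\mid x,o)}{2\sup_{x'}p_i(x',o)},$$

and $\bot$ otherwise. Repeat until the reply is not $\bot$. By (1), the accepted reply has the correct conditional law. Each reply is $\varepsilon$-LDP: the ratio for $z$ is bounded by assumption, and the ratio for $\bot$ is at most $2-e^{-\varepsilon}\le e^\varepsilon$.

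A message costs at most $2e$ users in expectation. By Markov's inequality, a protocol with $n'$ messages and success probability $2/3$ gives a sequential protocol with $33n'$ users and success probability $1/2$.

**The sequential bound.** Fix a sequential protocol and let $a$ be uniform. In *model $j$*, only the cells $1,\dots,j$ have a biased entry. Let $G_j(n)$ be the best probability, in model $j$, of guessing $a_{\le j}$ from the transcript preceding the message of user $n+1$. In particular, $G_0=1$.

Fix a history and the next user's kernel $q$. Let $\underline q(z)=\inf_xq(z\mid x)$, and define

$$c_z(v)=\mathbb E\Big[\frac{q(z\mid j,g)}{\underline q(z)}\,g(v)\Big],\qquad v\in[8]^j,$$

where $g$ is a uniform table. The ratio lies in $[1,e^\varepsilon]$, so Bessel's inequality gives $\sum_vc_z(v)^2\le(e^\varepsilon-1)^2/4\le\varepsilon^2$. Consequently, $\pi(v)=\varepsilon^{-2}\sum_z\underline q(z)c_z(v)^2$ is a subprobability vector determined by the history.

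The probabilities of $z$ in models $j$ and $j-1$ differ by $\frac\theta m\,\underline q(z)\,c_z(a_{\le j})$, and both are at least $\underline q(z)$. The $\chi^2$-divergence of the reply is thus at most $\eta\,\pi(a_{\le j})$, where $\eta=\varepsilon^2\theta^2/m^2$.

View $\pi$ as a randomized guess of $a_{\le j}$. In model $j-1$, the letter $a_j$ is independent of $a_{<j}$ and the transcript. After $s$ users, we therefore have $\mathbb E\,\pi(a_{\le j})\le G_{j-1}(s)/8$. By the chain rule, the joint laws of $a$ and the transcript of $n$ users satisfy

$$\mathrm{KL}(\text{model }j-1\,\|\,\text{model }j)\le\frac\eta8\sum_{s<n}G_{j-1}(s).$$

For any event $E$, comparison with the Hellinger distance gives $Q'(E)\le2Q(E)+2\,\mathrm{KL}(Q\|Q')$. Apply this to the event that the best guess for model $j$ is correct. We obtain

$$G_j(n)\le\frac14\Big(G_{j-1}(n)+\eta\sum_{s<n}G_{j-1}(s)\Big).$$

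Induction on $j$ yields $G_j(n)\le2^{-j}(1+\eta)^n$. Success with probability $1/2$ therefore requires

$$n\ge\frac{(m-1)\log2}\eta=\Omega\Big(\frac{m^2N}{\log N}\Big)=\Omega\Big(\frac{N^3}{k^2\log N}\Big).\qquad∎$$

**Remark 5.1.** Under (6), Theorem 5.1 matches the user bound of Theorem 4.1 in $N$, $k$ and $\varepsilon$, up to logarithms. Theorem 5.2 matches the message bound, up to logarithms, for constant $\varepsilon$ and logarithmic $r$. We do not determine the best logarithmic factors, or whether the message bound needs the factor $r/\varepsilon^2$.
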